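\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\bw}{\bar w}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\dist}{dist}

\title{Local Steps Speed Up Local GD on Flat Convex Landscapes,\\ Without Client Similarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study Local Gradient Descent for heterogeneous convex losses that can be minimized simultaneously, possibly at infinity, and show that the benefit of $K$ local steps follows from the regularity of the losses. If they are quasi-self-concordant, or have Lipschitz Hessians and a minimizer, then with a constant stepsize the algorithm either converges linearly or is asymptotically exactly $K$ times faster than GD. If they are analytic and have a degenerate minimum, then with a decaying stepsize any $R\ge C\log(2K)$ communication rounds match the error of $KR$ centralized steps up to a constant factor. The worst-case rate under a shared minimizer is $\Theta(1/R)$ for every $K$, and earlier speedups needed similar clients or a special problem such as separable logistic regression. Our main tool is that convexity forces the valleys of regular losses to be straight.
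\end{abstract}

\section{Introduction}
Local SGD, also called FedAvg \citep{mcmahan}, lets each of $M$ clients take $K$ gradient steps on its own loss before the models are averaged. The hope is that $R$ communication rounds will do the work of $KR$ centralized steps. This does happen in practice. \citet{qin} trained a ResNet on clients that each held one or two labels, and found that late in training the loss is governed by the product $KR$.

Worst-case theory predicts otherwise. Even with exact gradients, convex quadratic losses, and a minimizer shared by all clients, the error of Local GD can be $\Omega(1/R)$ for every $K$ \citep{patel24}. The usual way around this bound is to assume that the clients have similar gradients or Hessians \citep{woodworth,patel26}.

\citet{cwl1} proposed another explanation. They proved a $1/(KR)$ rate for separable logistic regression, whose Hessian vanishes with the loss, and suggested that in general the landscape may be responsible for the speedup, with similarity playing no role. Their argument needs all curvature to disappear, and in that situation a large stepsize achieves the same guarantee as local steps \citep{cwl2}. If some directions stay sharp, each client relaxes toward its own valley floor within a round, and the argument breaks down. We therefore ask:

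\begin{center}
\textit{\textbf{Is a flat direction in the landscape enough for local steps to give their full speedup?}}
\end{center}

\textbf{Contributions.} We answer yes for regular convex losses under interpolation, which is the setting of the lower bound above. We assume no other relation between the clients.

First, for vanilla Local GD with any $K$ and any stepsize $\eta\le 1/H$, where $H$ is the smoothness constant, we prove a dichotomy (Theorem \ref{thm:exact}). Either the loss converges linearly, or the loss curve merges with that of centralized GD run at $K$ steps per round. In the second case the speedup is exactly $K$, and does not depend on $M$ or on how the objective is split.

Second, we obtain guarantees that are uniform in $K$. On every analytic problem with a minimizer, if GD needs $T(\epsilon)$ steps to reach error $\epsilon$, then Local GD with a simple cooldown needs
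\[
O\big(T(\epsilon)/K+\log(K/\epsilon)\big)
\]
rounds (Theorem \ref{thm:analytic}). So $O(\log(1/\epsilon))$ rounds suffice, at a constant-factor cost in computation. For quasi-self-concordant losses we give a bound with explicit, dimension-free constants (Theorem \ref{thm:qsc}). It yields the rate $\tilde O(1/(KR))$ for softmax regression with soft labels, after a number of rounds polylogarithmic in $K$.

Third, we show that regularity is what matters (Proposition \ref{prop:examples}). Lipschitz gradients are not enough for the first result, and no finite number of derivatives is enough for the analytic one. We also give a logistic regression problem on which no constant stepsize lets GD imitate the speedup.

\textbf{Organization.} Sections \ref{sec:related} and \ref{sec:prelim} cover related work and the setup. Section \ref{sec:constant} treats constant stepsizes and Section \ref{sec:cooldown} treats cooldown. Section \ref{sec:examples} gives examples and Section \ref{sec:discussion} concludes. Complete proofs are in the appendix.

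\textbf{Notation.} $\|\cdot\|$ is the Euclidean or spectral norm, and $\|v\|_A^2=v^\top Av$. We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants. Constants in $O,\Omega,\Theta$ may depend on the problem but not on $K$, $R$ or $\epsilon$, and a tilde hides logarithms. In Section \ref{sec:constant}, $o(1)$ refers to fixed $K$ and $\eta$.

\begin{table}[t]
\caption{Error of Local GD after $R$ rounds under interpolation. Here $\gamma$ is the margin, $p>2$ is the growth order of $F$, and $\kappa$ and $\Gamma=O(\log^2(KR))$ are defined in Section \ref{sec:cooldown}.}
\label{tab:rates}
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
 & Losses & Error & Valid for \\
\midrule
\citet{patel24} & convex, worst case & $\Theta(1/R)$ & all $R$ \\
\citet{patel26} & $\tau$-similar Hessians & $O(1/(KR)+(\tau/R)^{2/3})$ & all $R$ \\
\citet{cwl1,cwl2} & separable logistic & $O(1/(\gamma^2KR))$ & $R\ge\tilde\Omega(K)$ \\
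\midrule
Theorem \ref{thm:exact} & (Lip) or (QSC) & linear, or $K$ times faster than GD & $R\to\infty$ \\
Theorem \ref{thm:analytic} & analytic & $\Theta((KR)^{-p/(p-2)})$ & $R\ge C\log(2K)$ \\
Corollary \ref{cor:softmax} & softmax, soft labels & $O(\Gamma/(KR))$ & $R\ge C(M+\kappa)\Gamma$ \\
\bottomrule
\end{tabular}
\end{table}

\section{Related Work}\label{sec:related}
\textbf{Local GD for Convex Objectives.} With a shared minimizer, the $O(1/R)$ rate of \citet{koloskova} is tight \citep{patel24}. Better rates are known under similarity of gradients \citep{woodworth}, of function values \citep{qin}, or of Hessians \citep{patel26}. Control variates accelerate without similarity on strongly convex problems \citep{proxskip}, but they change the algorithm. For very large $K$, Local GD resembles a parallel projection method \citep{zhu}. Our use of angles between subspaces, and of tangent discs as a hard example, comes from the theory of such methods \citep{bauschke}.

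\textbf{Gradient Methods for Logistic Regression.} The closest works are \citet{cwl1}, who use a warmup of $\tilde O(KM/\gamma^4)$ rounds, and \citet{cwl2}, who remove the warmup but keep an initial phase linear in $K$. On separable data, GD itself is greatly accelerated by large stepsizes \citep{wu,cl,wen,gong}. All of these results rely on the whole Hessian vanishing. It does not vanish for partially separable data \citep{ji} or for the sparse soft labels of next-token prediction \citep{thrampoulidis}, where sharp and flat directions coexist.

\textbf{Degenerate Minima.} \citet{davis} exploit the valley around a degenerate minimum to speed up centralized GD with adaptive long steps. We borrow several tools from analysis. Lemma \ref{lem:lip} applies the idea of \citet{glaeser} to a Bregman divergence. Lemma \ref{lem:qsc} starts from a gradient expansion of \citet{bach14}. The covering argument in Lemma \ref{lem:creep} is in the spirit of \citet{manselli}. Lemma \ref{lem:flag} is essentially the normal form of \citet{schulz}. In proving Theorem \ref{thm:exact} we use a discrete version of the alternative of \citet{merle}, and we compare trajectories through variational inequalities as in \citet{ambrosio}. We prove each of these in the form that we need.

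\begin{algorithm}[t]
\caption{Local GD}\label{alg:lgd}
\begin{algorithmic}[1]
\REQUIRE $\bw_0\in\R^d$, rounds $R$, local steps $K$, stepsizes $\eta_0,\dots,\eta_{R-1}$
\FOR{$r=0,\dots,R-1$}
\STATE Each client $m$ sets $w^m_{r,0}=\bw_r$ and $w^m_{r,k+1}=w^m_{r,k}-\eta_r\nabla F_m(w^m_{r,k})$ for $0\le k<K$
\STATE $\bw_{r+1}\gets\frac1M\sum_{m=1}^M w^m_{r,K}$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\section{Preliminaries}\label{sec:prelim}
\subsection{Problem Setup}
We minimize $F=\frac1M\sum_{m=1}^MF_m$ over $\R^d$ with Algorithm \ref{alg:lgd}, and write $\lambda_r=\eta_rK$. For $K=1$ the algorithm is GD on $F$.

\begin{assumption}[Convex interpolation]\label{ass}
Each $F_m$ is convex and $H$-smooth, and $\inf F=\frac1M\sum_m\inf F_m>-\infty$.
\end{assumption}

We subtract constants so that $\inf F_m=0$ for all $m$. Then $F$ is the suboptimality. If $F$ has a minimizer $w_*$, the assumption says that $w_*$ minimizes every $F_m$. The clients may have unrelated Hessians, and none of them needs to determine the solution alone. We use three regularity conditions, none of which compares one client with another.
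\begin{description}
\item[(Lip)] $F$ has a minimizer, and each $\nabla^2F_m$ is locally Lipschitz.
\item[(An)] $F$ has a minimizer, and each $F_m$ is real analytic.
\item[(QSC)] Each $F_m$ is $C^3$ and quasi-self-concordant \citep{bach10}: for all $w,v,q$,
\[
|\nabla^3F_m(w)[v,v,q]|\le L\|q\|\,v^\top\nabla^2F_m(w)v .
\]
\end{description}
Under (Lip) or (An), if $\|\bw_0-w_*\|\le B$ then all iterates stay within distance $B$ of $w_*$. Our proofs then use $H$-smoothness only within distance $2B$, so polynomial losses are allowed.

The main example of (QSC) is a \emph{log-linear model}. Each client averages the losses of $n$ samples. A sample consists of finitely many vectors $\phi_c$ with $\|\phi_c\|\le1$ and a label distribution $\pi$, and its loss is
\[
\textstyle\log\sum_c\exp\langle w,\phi_c\rangle-\sum_c\pi_c\langle w,\phi_c\rangle .
\]
The second and third derivatives are central moments of $\phi_c$, so we may take $H=1$ and $L=2$. This covers logistic and softmax regression with hard or soft labels. Assumption \ref{ass} holds whenever the model can fit all labels in the limit.

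\subsection{Baseline Guarantees}
As in \citet{qin}, we let the disagreement between clients count as progress. Define
\[
\Psi_r=\frac1M\sum_{m=1}^M\Big(F_m(w^m_{r,K})+\frac1{2\lambda_r}\|w^m_{r,K}-\bw_{r+1}\|^2\Big).
\]

\begin{lemma}\label{lem:round}
If $\eta_r\le1/H$, then for every $u\in\R^d$,
\begin{align}
\|\bw_{r+1}-u\|^2&\le\|\bw_r-u\|^2+2\lambda_r\big(F(u)-\Psi_r\big),\label{eq:round}\\
F(\bw_{r+1})&\le(1+\lambda_rH)\Psi_r.\label{eq:convert}
\end{align}
\end{lemma}

With $\eta_r=1/H$ and $u=w_*$, the average of $\Psi_r$ over $R$ rounds is at most $HB^2/(2KR)$. Inequality \eqref{eq:convert} then loses a factor $1+K$, which gives the baseline rate $1/R$. The lower bound of \citet{patel24} shows that this loss is real when the instance may depend on $R$. We show that on a fixed regular instance with sublinear convergence, it can be avoided.

\section{Convergence of Constant-Stepsize Local GD}\label{sec:constant}
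\subsection{Statement of Results}
Let $\mathrm{GD}_t(w)$ be the result of $t$ steps of GD on $F$ from $w$, with stepsize $\eta$.

\begin{theorem}\label{thm:exact}
Suppose Assumption \ref{ass} and either (Lip) or (QSC). Run Local GD with any $K\ge1$, any constant stepsize $0<\eta\le1/H$, and any $\bw_0$. Then $F(\bw_r)\to0$, and exactly one of the following holds.
\begin{enumerate}
\item[(i)] Convergence is linear: $\limsup_rF(\bw_r)^{1/r}<1$.
\item[(ii)] The loss stays positive, $F(\bw_{r+1})/F(\bw_r)\to1$, and
\[
\lim_{r\to\infty}\ \sup_{s\ge0}\ \frac{\big|F(\bw_{r+s})-F(\mathrm{GD}_{Ks}(\bw_r))\big|}{F(\bw_r)}=0 .
\]
\end{enumerate}
If $F$ has no minimizer, (ii) holds for every $\bw_0$. If (Lip) holds and $F$ has a unique minimizer with a singular Hessian, (ii) holds for a nonempty open set of $\bw_0$.
\end{theorem}

To read (ii), suppose that late in training we began to communicate after every step. The entire future loss curve would change by a vanishing fraction of the current loss. As a consequence, {\L}ojasiewicz rates of gradient flow carry over with their leading constants.

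\begin{corollary}\label{cor:rate}
In the setting of Theorem \ref{thm:exact}, suppose that $\|\nabla F(w)\|^2\ge(c-o(1))F(w)^{1+\alpha}$ as $F(w)\to0$, for some $c,\alpha>0$. Under (Lip) this is only needed on bounded sets. Then, as $R\to\infty$,
\[
F(\bw_R)\le\frac{1+o(1)}{(\alpha c\,\eta KR)^{1/\alpha}} .
\]
\end{corollary}

Separable logistic regression with margin $\gamma$ is the case $\alpha=1$, $c=\gamma^2$.

\subsection{Proof Sketch}
Local steps are wasted when the clients' valley floors are separated by about $\sqrt F$. Each client then falls to its own floor, and averaging cancels the movement. In terms of gradients, the $\nabla F_m$ have size $\sqrt F$ while their average is much smaller. The next two lemmas rule this out. Let $D_f(w,u)=f(w)-f(u)-\langle\nabla f(u),w-u\rangle$.

\begin{lemma}\label{lem:lip}
Let $f$ be convex, with a $Q$-Lipschitz Hessian on the ball of radius $2\|w-u\|$ around $u$. Then
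\[
\|\nabla f(w)-\nabla f(u)-\nabla^2f(u)(w-u)\|^2\le4Q\|w-u\|\,D_f(w,u).
\]
\end{lemma}

When $u$ is a minimizer, the error in the gradient is $o(\sqrt{f(w)})$, however flat $f$ is. Taylor's theorem alone gives $O(\|w-u\|^2)$, which can be far larger.

\begin{lemma}\label{lem:qsc}
Under Assumption \ref{ass} and (QSC), there are $w^\circ\in\R^d$ and matrices $0\preceq A_m\preceq HI$ with
\begin{equation}\label{eq:affine}
\|\nabla F_m(w)-A_m(w-w^\circ)\|\le LF_m(w)\qquad\text{for all $w$ and $m$.}
\end{equation}
The matrix $A=\frac1M\sum_mA_m$ is the limit of $\nabla^2F$ along every minimizing sequence.
\end{lemma}

For $A_m=0$ and $L=1$, \eqref{eq:affine} is the gradient bound used by \citet{cwl1}.

In both settings, $\nabla F_m(w)=A_m(w-w^\circ)+o(\sqrt{F(w)})$. Since the $A_m$ are positive semidefinite, their linear parts all vanish on the affine subspace $w^\circ+\ker A$. This is a floor common to all clients, and Local GD contracts toward it. If the distance to the floor remains comparable to $\sqrt F$, convergence is linear. Otherwise every client gradient becomes $o(\sqrt F)$, and $\Psi_r\ge(1-o(1))F(\bw_r)$. Then \eqref{eq:round} is almost the inequality satisfied by $K$ steps of GD, and we can use each trajectory as the comparator for the other.

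That comparison controls only the best iterate, since the loss need not be monotone. The following lemma passes to the last iterate.

\begin{lemma}\label{lem:creep}
There is an integer $N_d$, depending only on $d$, with the following property. Let $G:\R^d\to[0,\infty)$ and $\Lambda>1$. Suppose that $z_0,\dots,z_S$ satisfy, for all $s<S$:
\begin{enumerate}
\item[(a)] $G(z_{s+1})\le\Lambda G(z_s)$;
\item[(b)] $\|z_{s+1}-u\|\le\|z_s-u\|$ for every $u$ with $\Lambda G(u)\le G(z_{s+1})$.
\end{enumerate}
Then $G(z_S)\le\Lambda^{N_d}G(z_0)$.
\end{lemma}

\section{Convergence of Local GD with Cooldown}\label{sec:cooldown}
Theorem \ref{thm:exact} fixes $K$ and lets $R$ grow. We now allow $K$ to be much larger than $R$. For this we reverse the warmup of \citet{cwl1}: the stepsize starts at $1/H$ and ends at $1/(KH)$.

\subsection{Statement of Results}
Under (An), fix a closed ball $\mathcal B$ of positive radius centered at a minimizer. The \emph{growth order} of $F$ is the least integer $p\ge2$ such that $F(w)\ge c\,\dist(w,\arg\min F)^p$ on $\mathcal B$ for some $c>0$. It exists by Lemma \ref{lem:flag} below, and it depends only on $F$. We call the minimum degenerate if $p>2$.

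\begin{theorem}\label{thm:analytic}
Suppose Assumption \ref{ass} and (An), and run Local GD with
\[
\eta_r=\frac1H\min\big\{1,\,K^{1-2(r+1)/R}\big\}.
\]
There is a constant $C$, depending only on the losses, $H$ and $\mathcal B$, such that the following holds for all $K\ge1$ and $R\ge C\log(2K)$. If $p>2$, then
\[
C^{-1}(KR)^{-\frac p{p-2}}\ \le\ \sup_{\bw_0\in\mathcal B}F(\bw_R)\ \le\ C\,(KR)^{-\frac p{p-2}} .
\]
If $p=2$, then $\sup_{\bw_0\in\mathcal B}F(\bw_R)\le Ce^{-R/C}$.
\end{theorem}

The schedule uses no property of the problem other than $H$. For $K=1$ it is constant, so for $p>2$ the theorem also says that $T$ steps of GD have error $\Theta(T^{-p/(p-2)})$. Local GD reaches this error with $O(\log T)$ rounds of $\lceil T/\log T\rceil$ local steps.

Under (QSC) we can make all constants explicit. Let $\mu$ be the smallest nonzero eigenvalue of the limiting global Hessian $A$, with $\mu=H$ if $A=0$, and let $\kappa=H/\mu$. \emph{Reversed Two-Stage Local GD} is the following method.
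\begin{enumerate}
\item Run $R_1$ rounds with $\eta=1/H$. Let $\hat w_1$ be the mean of $\bw_1,\dots,\bw_{R_1}$.
\item From $\hat w_1$, run $R_2=\lceil9\kappa\log(K+1)\rceil$ rounds with $\eta=1/(KH)$. Let $\hat w_2$ be the mean of these $R_2$ new iterates, giving the $r$-th one weight proportional to $(1+\frac1{8\kappa})^r$.
\end{enumerate}

\begin{theorem}\label{thm:qsc}
Suppose Assumption \ref{ass} and (QSC). For any $u\in\R^d$, let
\[
\epsilon=F(u)+\frac{H\|u-\bw_0\|^2}{2KR_1}.
\]
If $200(M+\kappa)L^2K\epsilon\le H$, then $F(\hat w_2)\le19\epsilon$.
\end{theorem}

The quantity $\epsilon$ is the standard guarantee for $KR_1$ steps of centralized GD.

\begin{corollary}\label{cor:softmax}
Consider a log-linear model that satisfies Assumption \ref{ass}. There are $u_0$, $v$ and $\gamma>0$ with $\|v\|\le1$ and $F(u_0+tv)\le e^{-\gamma t}$ for all $t\ge0$. For any such triple, let $\Gamma=2+(\|u_0\|+\gamma^{-1}\log(KR_1))^2$. If $\bw_0=0$ and $R_1\ge400(M+\kappa)\Gamma$, then
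\[
F(\hat w_2)\le\frac{10\,\Gamma}{KR_1}.
\]
\end{corollary}

For separable logistic regression, $u_0=0$, $\kappa=1$ and $\gamma$ is the margin. The requirement on $R_1$ is then polylogarithmic in $K$, where the earlier requirements in Table \ref{tab:rates} are linear.

\subsection{Proof Sketch}
An analytic loss can have nested valleys of different degrees of flatness. Convexity makes all of them straight.

\begin{lemma}\label{lem:flag}
Let $f\ge0$ be convex and real analytic, with $f(0)=0$. The sets
\[
V^k(f)=\{v: f(tv)=o(t^k)\text{ as }t\to0\}
\]
are subspaces with $\R^d=V^1(f)\supseteq V^2(f)\supseteq\cdots$, and $V^P(f)=\{f=0\}$ for all large $P$. For any $P\ge2$ with $V^P(f)=\{f=0\}$, on every bounded set,
\[
f(w)\asymp\sum_{k=2}^P\dist\big(w,V^k(f)\big)^k .
\]
\end{lemma}

Since the losses are nonnegative, $V^k(F)=\bigcap_mV^k(F_m)$. A point far from an intersection of subspaces is proportionally far from one of them. So some client always detects the distance $d_k$ to $V^k(F)$, and $\Psi_r$ is at least a constant times $\min\{d_k^k,d_k^2/\lambda_r\}$, for every $\lambda_r$.

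At target error $\epsilon$, this bound drives $d_k$ down to order $\max\{\epsilon^{1/k},\sqrt{\lambda_r\epsilon}\}$. The second term accounts for the disturbance caused by movement along flatter directions, and the cooldown removes it. We treat the levels by induction, from the flattest to the sharpest.

Theorem \ref{thm:qsc} follows the same plan with the single floor $w^\circ+\ker A$. The first stage ends close to a good point of the floor, and the second stage descends to the floor.

\section{Examples}\label{sec:examples}
\begin{proposition}\label{prop:examples}
In (a) and (b), $K$ is arbitrary and the stepsizes $\eta_r\in(0,1/H]$ are arbitrary.
\begin{enumerate}
\item[(a)] Let $F_1(x)=2x^p$ with $p\ge2$ even, $F_2=0$ and $\bw_0=1$. Then $F(\bw_R)\ge2^{-pR}$.
\item[(b)] For an integer $k\ge2$, let the two clients be $F_\pm(w)=\max\{0,\|w-(0,\pm1)\|-1\}^k$, and let $\bw_0=(1,0)$. Then $\|\nabla F\|^2\ge cF^{2-1/k}$ on the unit ball for some $c>0$, but $F(\bw_R)\ge(3R+3)^{-k}$.
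\item[(c)] Let $\ell(z)=\log(1+e^{-z})$, $F_1(x,y)=\ell(x)$, $F_2(x,y)=\frac12(\ell(y)+\ell(-y))-\log2$, and $\bw_0=(0,1)$. There is $c>0$ such that GD with any constant stepsize has $F(\bw_R)\ge c/R$ for all $R\ge1$. Local GD with $\eta=4$ has $F(\bw_R)\le(1+o(1))/(4KR)$.
\end{enumerate}
\end{proposition}

Part (a) with $p=2$ shows that a linearly convergent problem need not enjoy a $K$-fold speedup. With $p=4$, it shows that Theorem \ref{thm:analytic} needs $\Omega(\log K)$ rounds.

In part (b) with $k=2$ the gradients are Lipschitz. Corollary \ref{cor:rate} would predict error $O((KR)^{-2})$, but the error is $\Omega(R^{-2})$ for every $K$. So (Lip) cannot be weakened to Lipschitz gradients. Removing the maximum leaves the iterates unchanged and makes the losses nonconvex and analytic near the trajectory, so convexity is needed too. For general $k$ the losses are $C^{k-1}$ and need $\Omega(\epsilon^{-1/k})$ rounds. So finite smoothness cannot replace analyticity in Theorem \ref{thm:analytic}.

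Part (c) is logistic regression with one hard label and one soft label. The single sharp direction caps the useful stepsize of GD, while local steps keep their full effect.

\section{Discussion}\label{sec:discussion}
\textbf{Landscape and Heterogeneity.} Under convex interpolation, our results confirm the suggestion of \citet{cwl1} and identify the structure behind it. With only Lipschitz gradients, local steps may be nearly useless. With Lipschitz Hessians, any fixed number of them is eventually fully effective, unless convergence is already linear. With analytic losses, all but logarithmically many synchronizations can be dropped. Theorem \ref{thm:exact} also proves a convex counterpart of the late phase observed by \citet{qin}.

\textbf{Limitations and Future Work.} The onset of the speedup in Theorem \ref{thm:exact} and the constant in Theorem \ref{thm:analytic} depend on the instance, including the split. Some such dependence is forced by the worst-case lower bounds, but we quantify it only in Theorem \ref{thm:qsc}. Interpolation cannot simply be dropped, because the fixed points of Local GD are then generally not minimizers \citep{pathak}. Our comparison is with GD, and we claim no advantage over all accelerated or adaptive methods. Stochastic gradients are not treated here.

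\appendix

\section{Proofs for Section \ref{sec:prelim}}
Let $f\ge0$ be convex and $H$-smooth, let $\eta\le1/H$, and let $w^+=w-\eta\nabla f(w)$. We use the standard facts
\begin{equation}\label{eq:facts}
f(w^+)\le f(w)-\eta\big(1-\tfrac{\eta H}2\big)\|\nabla f(w)\|^2,\qquad
\|\nabla f(w^+)\|\le\|\nabla f(w)\|\le\sqrt{2Hf(w)} .
\end{equation}
In particular, $\sqrt f$ is $\sqrt{H/2}$-Lipschitz.

\begin{proof}[Proof of Lemma \ref{lem:round}]
Expand $\|w^+-u\|^2$, and use convexity and $\eta\|\nabla f(w)\|^2\le2(f(w)-f(w^+))$. This gives
\begin{equation}\label{eq:step}
\|w^+-u\|^2\le\|w-u\|^2+2\eta\big(f(u)-f(w^+)\big).
\end{equation}
Since $F_m$ decreases along the local steps, summing over them gives
\[
\|w^m_{r,K}-u\|^2\le\|\bw_r-u\|^2+2\lambda_r\big(F_m(u)-F_m(w^m_{r,K})\big).
\]
The average over $m$ of the left side is $\|\bw_{r+1}-u\|^2+\frac1M\sum_m\|w^m_{r,K}-\bw_{r+1}\|^2$. This proves \eqref{eq:round}. By the Lipschitz property of $\sqrt{F_m}$ and Cauchy--Schwarz,
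\[
F_m(w)\le\Big(\sqrt{F_m(v)}+\sqrt{H/2}\,\|v-w\|\Big)^2\le(1+\lambda_rH)\Big(F_m(v)+\frac{\|v-w\|^2}{2\lambda_r}\Big).
\]
Taking $w=\bw_{r+1}$ and $v=w^m_{r,K}$ and averaging proves \eqref{eq:convert}.
\end{proof}

\section{Proofs for Section \ref{sec:constant}}

\begin{proof}[Proof of Lemma \ref{lem:lip}]
Let $v=w-u$, $\rho=\|v\|$ and $e=\nabla f(w)-\nabla f(u)-\nabla^2f(u)v$. Taylor's theorem gives $\|e\|\le Q\rho^2/2$, so we may assume $Q\rho>0$. On $\|z\|\le\rho$, the Hessian of $z\mapsto f(w+z)-f(u+z)$ has norm at most $Q\rho$. Hence
\[
f(w+z)-f(u+z)\le f(w)-f(u)+\langle\nabla f(w)-\nabla f(u),z\rangle+\tfrac{Q\rho}2\|z\|^2 .
\]
Expanding $\nabla f$ at $u$ gives
\[
\langle\nabla f(u+z),v\rangle\ge\langle\nabla f(u),v\rangle+\langle\nabla^2f(u)v,z\rangle-\tfrac{Q\rho}2\|z\|^2 .
\]
Subtract the second inequality from the first. By convexity,
\[
0\le D_f(w+z,u+z)\le D_f(w,u)+\langle e,z\rangle+Q\rho\|z\|^2 .
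\]
Now take $z=-e/(2Q\rho)$, which has norm at most $\rho/4$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:qsc}]
Let $f=F_m$ and $v=w-u$. For a unit vector $q$, Taylor's formula and (QSC) give
\begin{align}
\langle\nabla f(w)-\nabla f(u)-\nabla^2f(u)v,\,q\rangle&=\int_0^1(1-t)\nabla^3f(u+tv)[v,v,q]\,dt\nonumber\\
&\le L\int_0^1(1-t)\,v^\top\nabla^2f(u+tv)v\,dt=LD_f(w,u).\label{eq:bach}
\end{align}
Let $u_j$ minimize $f(u)+\|u\|^2/(2j)$. Then $\|u_j\|^2\le2jf(0)$, so $\nabla f(u_j)=-u_j/j\to0$. Also $\langle\nabla f(u_j),u_j\rangle\le0$. Hence $D_f(w,u_j)\le f(w)+o(1)$ for each fixed $w$.

By \eqref{eq:bach} with $w=0$, the vectors $\nabla^2f(u_j)u_j$ are bounded. Along a subsequence, $\nabla^2f(u_j)\to A_m$ and $\nabla^2f(u_j)u_j\to b_m$. Passing to the limit in \eqref{eq:bach},
\[
\|\nabla F_m(w)-A_mw+b_m\|\le LF_m(w)\qquad\text{for all }w .
\]
Now let $F(z_j)\to0$. For every $m$ we have $F_m(z_j)\to0$ and $\nabla F_m(z_j)\to0$, so $A_mz_j\to b_m$. The linear map $z\mapsto(A_1z,\dots,A_Mz)$ has closed image. So a single $w^\circ$ satisfies $A_mw^\circ=b_m$ for all $m$, which proves \eqref{eq:affine}.

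Finally, fix $v$. By \eqref{eq:bach}, the difference $\nabla F(z_j+v)-\nabla F(z_j)$ is within $LH\|v\|^2/2$ of $\nabla^2F(z_j)v$. By \eqref{eq:affine}, it is within $L(F(z_j)+F(z_j+v))\le LH\|v\|^2/2+o(1)$ of $Av$. So every limit point $A'$ of $\nabla^2F(z_j)$ satisfies $\|(A'-A)v\|\le LH\|v\|^2$ for all $v$. This forces $A'=A$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:creep}]
Partition the unit sphere into finitely many pieces, say $n_d$, such that any two vectors in a piece have inner product at least $3/4$. Set $N_d=4n_d+1$. If $G(z_0)=0$, the claim follows from (a). Otherwise rescale so that $G(z_0)=1$, and suppose $G(z_S)>\Lambda^{N_d}$.

For $1\le i\le N_d$, let $s_i<S$ be the last index with $G(z_{s_i})\le\Lambda^i$. By (a), $G(z_{s_i})>\Lambda^{i-1}$, so the $s_i$ are strictly increasing. Let $q_i=z_{s_i}-z_S$, which is nonzero. If $i<j$ and $s_j\le s<S$, then $G(z_{s+1})>\Lambda^j\ge\Lambda G(z_{s_i})$. By (b), $\|z_s-z_{s_i}\|$ is nonincreasing for $s\ge s_j$. Therefore
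\[
\|q_i\|\le\|q_j-q_i\|\quad(i<j),\qquad\|q_l-q_i\|\le\|q_j-q_i\|\quad(i<j<l).
\]
There are five indices $i_1<\dots<i_5$ whose directions $q_i/\|q_i\|$ lie in one piece. For two of these indices $i<j$, the first inequality gives $\|q_j\|^2\ge2\langle q_i,q_j\rangle\ge\frac32\|q_i\|\|q_j\|$. Hence $\|q_{i_1}\|\le\|q_{i_2}\|$ and $\|q_{i_5}\|\ge\frac{27}8\|q_{i_2}\|$. The second inequality gives $\|q_{i_5}\|\le\|q_{i_2}\|+2\|q_{i_1}\|\le3\|q_{i_2}\|$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:exact}]
Write $\lambda=\eta K$ and $f_r=\sqrt{F(\bw_r)}$. If some $f_r=0$, the iterates stop moving and (i) holds. So assume $f_r>0$ for all $r$.

\emph{Step 1: the loss tends to zero.} By Lemma \ref{lem:round}, for every $u$,
\[
\frac1R\sum_{r=1}^RF(\bw_r)\le(1+\lambda H)\Big(F(u)+\frac{\|\bw_0-u\|^2}{2\lambda R}\Big).
\]
So $\liminf f_r=0$. By \eqref{eq:facts},
\begin{equation}\label{eq:move}
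\|\bw_{r+1}-\bw_r\|\le\frac\lambda M\sum_m\|\nabla F_m(\bw_r)\|\le\lambda\sqrt{2H}\,f_r ,
\end{equation}
and hence $f_{r+1}\le(1+\lambda H)f_r$. Together with Lemma \ref{lem:round}, this shows that Lemma \ref{lem:creep} applies to every segment of the trajectory, with $G=F$ and $\Lambda=(1+\lambda H)^2$. Therefore $f_r\to0$.

\emph{Step 2: linearization.} Under (QSC), take $w^\circ$ and $A_m$ from Lemma \ref{lem:qsc}, and let $\delta_r=\lambda L\sqrt Mf_r$.

Under (Lip), \eqref{eq:round} shows that the distance from $\bw_r$ to any minimizer is nonincreasing. The iterates thus have a limit point $w^\circ$. It is a minimizer by Step 1, so $\bw_r\to w^\circ$. By \eqref{eq:step}, $\|w^m_{r,k}-w^\circ\|\le\|\bw_r-w^\circ\|$. Let $A_m=\nabla^2F_m(w^\circ)$ and $\delta_r=2\lambda\sqrt{Q\|\bw_r-w^\circ\|}$, where $Q$ is a Lipschitz constant of the Hessians within distance $2\|\bw_0-w^\circ\|$ of $w^\circ$.

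In both cases $\delta_r\to0$. Put $e_m(w)=\nabla F_m(w)-A_m(w-w^\circ)$. Since $F_m(w^m_{r,k})\le F_m(\bw_r)$, Lemma \ref{lem:lip} or Lemma \ref{lem:qsc} gives
\begin{equation}\label{eq:err}
\frac1M\sum_m\max_k\|e_m(w^m_{r,k})\|^2\le(\delta_rf_r/\lambda)^2 .
\end{equation}
Unrolling the local steps and using $\|I-\eta A_m\|\le1$, we get
\[
\|\bw_{r+1}-w^\circ-J(\bw_r-w^\circ)\|\le\delta_rf_r,\qquad J=\frac1M\sum_m(I-\eta A_m)^K .
\]
Let $A=\frac1M\sum_mA_m$. The symmetric matrix $J$ is the identity on $\ker A=\bigcap_m\ker A_m$, and $0\preceq J\preceq I-\eta A$. So $J$ preserves the range of $A$, and its norm there is at most some $\beta\in[0,1)$.

Let $y_r$ be the orthogonal projection of $\bw_r-w^\circ$ onto the range of $A$, and let $t_r=\|y_r\|/f_r$. Then $\|\bw_{r+1}-\bw_r\|\le\|y_r\|+\delta_rf_r$, and
\begin{equation}\label{eq:mz}
t_{r+1}f_{r+1}\le(\beta t_r+\delta_r)f_r,\qquad\Big|\frac{f_{r+1}}{f_r}-1\Big|\le\sqrt H(t_r+\delta_r).
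\end{equation}

\emph{Step 3: the dichotomy.} Let $\xi>0$ satisfy $2\sqrt H\xi<1-\beta$. By \eqref{eq:mz},
\begin{equation}\label{eq:trap}
t_r\le\xi,\ \ \delta_r\le\xi(1-\beta-2\sqrt H\xi)\quad\Longrightarrow\quad f_{r+1}\ge(1-2\sqrt H\xi)f_r,\ \ t_{r+1}\le\xi .
\end{equation}
Since $\delta_r\to0$ and $\xi$ can be arbitrarily small, either $t_r\to0$ or $\liminf t_r>0$. In the second case $\|y_{r+1}\|\le(\beta+o(1))\|y_r\|$ and $f_r/\|y_r\|$ is eventually bounded. So $\limsup f_r^{1/r}\le\beta$, and (i) holds.

Suppose instead that $t_r\to0$. Then $f_{r+1}/f_r\to1$, which excludes (i). By convexity, \eqref{eq:facts} and \eqref{eq:err},
\[
\Psi_r\ge\frac1M\sum_m\big(F_m(\bw_r)-\lambda\|\nabla F_m(\bw_r)\|^2\big)\ge\big(1-2\lambda H^2t_r^2-2\delta_r^2/\lambda\big)F(\bw_r).
\]
Fix $\theta\in(0,1/4]$ and set $\Lambda=(1+\theta)^{1/N_d}$. For large $s$ we have $F(\bw_{s+1})\le\Lambda\min\{F(\bw_s),\Psi_s\}$. By \eqref{eq:round}, Lemma \ref{lem:creep} applies to late segments with this $\Lambda$. Hence, for all large $r$,
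\begin{equation}\label{eq:late}
\Psi_s\ge(1-\theta)F(\bw_s),\qquad F(\bw_{s'})\le(1+\theta)F(\bw_s)\qquad(r\le s\le s').
\end{equation}

\emph{Step 4: comparison with GD.} Fix such an $r$, and write $z_s=\bw_{r+s}$ and $\Delta=F(z_0)$. For any integer $K'\ge K$, let $v_s$ be the result of $K's$ steps of GD from $z_0$ with stepsize $\lambda/K'$. We show that
\begin{equation}\label{eq:shadow}
|F(z_s)-F(v_s)|\le8\sqrt\theta\,\Delta\qquad\text{for all }s\ge0 .
\end{equation}
Taking $K'=K$ then proves (ii). The case $s=0$ is trivial, so let $s\ge1$.

We have $F(z_i)\le2\Delta$ for all $i$. Apply \eqref{eq:round} to Local GD, using \eqref{eq:late}, and to GD, viewed as Local GD with one client. For all $u$ and $i$,
\begin{align}
\|z_{i+1}-u\|^2&\le\|z_i-u\|^2+2\lambda\big(F(u)-F(z_i)+2\theta\Delta\big),\label{eq:eviz}\\
\|v_{i+1}-u\|^2&\le\|v_i-u\|^2+2\lambda\big(F(u)-F(v_{i+1})\big).\nonumber
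\end{align}
Take $u=v_{i+1}$ in the first line and $u=z_i$ in the second, and add. The function values cancel, and induction gives $\|z_i-v_i\|^2\le4\lambda\theta\Delta i$. By \eqref{eq:facts}, $\|\nabla F(v_i)\|^2\le2\Delta/(\lambda i)$ for $i\ge1$. Convexity now gives
\[
F(v_s)-F(z_s)\le\|\nabla F(v_s)\|\,\|v_s-z_s\|\le\sqrt{8\theta}\,\Delta .
\]

For the other direction, let $j=s-\lfloor\sqrt\theta s\rfloor\ge s/2$. Sum \eqref{eq:eviz} with $u=v_j$ over $j\le i\le s$. There are at least $\sqrt\theta s$ terms, so
\[
\min_{j\le i\le s}F(z_i)\le F(v_j)+(2\theta+2\sqrt\theta)\Delta .
\]
By \eqref{eq:late}, $F(z_s)$ exceeds this minimum by at most $2\theta\Delta$. By convexity and \eqref{eq:facts},
\[
F(v_j)-F(v_s)\le\lambda(s-j)\|\nabla F(v_j)\|^2\le4\sqrt\theta\,\Delta .
\]
Altogether $F(z_s)-F(v_s)\le(4\theta+6\sqrt\theta)\Delta\le8\sqrt\theta\,\Delta$, which proves \eqref{eq:shadow}.

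\emph{Step 5: when (ii) occurs.} In case (i), \eqref{eq:move} shows that the iterates converge, necessarily to a minimizer. So (ii) holds if there is no minimizer.

Under (Lip) with a unique minimizer, $w^\circ$, $A$ and $\beta$ do not depend on $\bw_0$. Fix $\xi$ as in Step 3. If $A$ is singular, the set of $\bw_0$ with $0<\|\bw_0-w^\circ\|<\rho$ and $t_0<\xi$ is open and nonempty. For small $\rho$, \eqref{eq:trap} applies at every round, so $f_r\ge(1-2\sqrt H\xi)^rf_0>0$. This rules out $\limsup f_r^{1/r}\le\beta$, so (ii) holds.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:rate}]
The claim is immediate in case (i). In case (ii), fix $0<c'<c$, and choose $K'\ge K$ so that $\eta'=\lambda/K'$ satisfies $(1-\eta'H/2)c>c'$. For large $r$, each GD step in Step 4 decreases $F$ by at least $\eta'c'F^{1+\alpha}$. It therefore increases $F^{-\alpha}$ by at least $\alpha\eta'c'$. By \eqref{eq:shadow}, uniformly in $s\ge1$ as $r\to\infty$,
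\[
F(\bw_{r+s})\le(\alpha c'\lambda s)^{-1/\alpha}+o(1)F(\bw_r).
\]
Fix $\nu\in(0,1)$, and take $r=\lceil\nu R\rceil$ and $s=R-r$. Then $g(R)=R^{1/\alpha}F(\bw_R)$ satisfies
\[
g(R)\le(1+o(1))\big(\alpha c'\lambda(1-\nu)\big)^{-1/\alpha}+o(1)\,g(\lceil\nu R\rceil).
\]
By induction $g$ is bounded, so the last term tends to zero. Let $\nu\to0$ and $c'\to c$.
\end{proof}

\section{Proofs for Section \ref{sec:cooldown}}

\begin{proof}[Proof of Lemma \ref{lem:flag}]
Each $V^k=V^k(f)$ is closed under scaling. It is closed under addition because $f(t(v+v'))\le\frac12(f(2tv)+f(2tv'))$. Also $V^1=\R^d$, because $\nabla f(0)=0$.

A decreasing chain of subspaces stabilizes. If $v$ lies in every $V^k$, then $f(tv)\equiv0$ by analyticity. Conversely, if $f(v)=0$, then $f(tv)=0$ on $[0,1]$ by convexity, and so for all $t$. Thus $V^P=\{f=0\}$ for large $P$. A finite convex function that is constant on a line is constant on all parallel lines. We may therefore restrict $f$ to $(V^P)^\perp$ and assume $V^P=\{0\}$.

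Let $E_k=V^{k-1}\cap(V^k)^\perp$, and decompose $z=\sum_{k=2}^Pz_k$ with $z_k\in E_k$. Put
\[
N(z)=\sum_k\|z_k\|^k,\qquad\sigma_sz=\sum_ks^{1/k}z_k\quad(s>0).
\]
Since $\dist(z,V^k)^2=\sum_{j\le k}\|z_j\|^2$, we have $N(z)\asymp\sum_k\dist(z,V^k)^k$ on bounded sets. Both $f$ and $N$ are continuous and positive away from $0$. So it suffices to prove $f\asymp N$ near $0$.

For $v\in V^{k-1}$, Taylor's theorem gives $f(tv)=O(|t|^k)$. By convexity, for each fixed $z$,
\[
f(\sigma_sz)\le\max_kf\big((P-1)s^{1/k}z_k\big)=O(s)\qquad(s\to0).
\]
The Taylor expansion of $f$ to degree $P$ gives $f(\sigma_sz)=\sum_\omega s^\omega q_\omega(z)+o(s)$, uniformly on bounded sets. Here the sum is finite and the $q_\omega$ are polynomials. The previous bound forces $q_\omega=0$ for $\omega<1$. Hence $f(\sigma_sz)/s$ converges, uniformly on bounded sets, to a polynomial $q$. This polynomial is convex and nonnegative, and $q(\sigma_sz)=sq(z)$.

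The zero set $Z$ of $q$ is convex and contains $0$. It is a subspace, since a polynomial that vanishes on a segment vanishes on its line. It is invariant under $\sigma_2$, whose eigenspaces are the nonzero $E_k$. So $Z$ is the sum of the spaces $Z\cap E_k$. If $v\in Z\cap E_k$, then $f(\pm s^{1/k}v)=o(s)$, so $v\in V^k$ and hence $v=0$.

Thus $q$ is positive on the compact set $\{N=1\}$. Every $w\ne0$ equals $\sigma_sz$ with $s=N(w)$ and $N(z)=1$. So $f(w)/N(w)=q(z)+o(1)$ as $w\to0$, as required.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:analytic}]
Translate so that $\mathcal B$ is centered at $0$, and divide the losses by $H$ so that $H=1$. By \eqref{eq:step}, all local and global iterates lie in $\mathcal B$. The sequence $\lambda_r$ is nonincreasing, equals $K$ for $r+1\le R/2$, and ends at $\lambda_{R-1}=1$. Set $\lambda_R=1$. Then $\lambda_r/\lambda_{r+1}\le K^{2/R}$. All constants below are independent of $K$, $R$ and $\bw_0$. By enlarging the constant in $R\ge C\log(2K)$, we may take $R/\log(2KR)$ as large as we like.

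\emph{Step 1: a recursion for each level.} Let $V^k=V^k(F)=\bigcap_mV^k(F_m)$ and $d_k(w)=\dist(w,V^k)$, so that $d_k\le d_{k+1}$. By Lemma \ref{lem:flag}, $p$ is the least $k\ge2$ with $V^k=\arg\min F$, and
\begin{equation}\label{eq:Fflag}
F\asymp\sum_{k=2}^pd_k^k\qquad\text{on }\mathcal B .
\end{equation}
Fix $2\le k\le p$. Both $d_k$ and $\max_m\dist(\cdot,V^k(F_m))$ are norms on $\R^d/V^k$, so they are equivalent. Writing $\delta=d_k(\bw_{r+1})$, some client $m$ therefore has $\dist(\bw_{r+1},V^k(F_m))\ge2c_1\delta$, with $c_1>0$ a constant.

For this client, either $\|w^m_{r,K}-\bw_{r+1}\|\ge c_1\delta$ or $\dist(w^m_{r,K},V^k(F_m))\ge c_1\delta$. In the second case, Lemma \ref{lem:flag} shows that $F_m(w^m_{r,K})$ is at least a constant times $\delta^k$. In both cases $2\lambda_r\Psi_r\ge c\min\{\delta^2,\lambda_r\delta^k\}$, for a constant $c\in(0,1]$ that is now fixed.

Apply \eqref{eq:round} with $u$ the projection of $\bw_r$ onto $V^k$. Then $u\in\mathcal B$, $d_j(u)=0$ for $j\le k$, and $d_j(u)\le d_j(\bw_r)$ for $j>k$. By \eqref{eq:Fflag},
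\begin{equation}\label{eq:level}
d_k(\bw_{r+1})^2\Big(1+c\min\big\{1,\lambda_rd_k(\bw_{r+1})^{k-2}\big\}\Big)\le d_k(\bw_r)^2+C'\lambda_r\sum_{j=k+1}^pd_j(\bw_r)^j .
\end{equation}
If $p=2$, then $d_2^2$ shrinks by a factor $1+c$ in each round, which proves the claim. From now on let $p>2$.

\emph{Step 2: the inductive claim.} Put
\[
\epsilon=(KR)^{-\frac p{p-2}},\qquad T_k=\epsilon^{\frac2k-1},\qquad b_{k,r}=\frac{d_k(\bw_r)^2}\epsilon .
\]
Then $1=T_2\le\dots\le T_p=KR$, and $d_k(\bw_r)^k=\epsilon\,(b_{k,r}/T_k)^{k/2}$. Let $N=\lfloor R/(2p)\rfloor\ge R/(4p)$ and $n_k=(p-k+1)N$. We have $\lambda_r=K$ for $r\le n_2$. Let $\tau_k$ be the first $r\ge n_k$ with $\lambda_r\le T_k$, so that $N=\tau_p\le\dots\le\tau_2<R$. We claim that there are constants $C_k$ with
\begin{equation}\label{eq:claim}
b_{k,r}\le C_kT_k\qquad\text{for }\tau_k\le r\le R .
\end{equation}
At $r=R$, this and \eqref{eq:Fflag} give $F(\bw_R)=O(\epsilon)$, which is the upper bound.

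\emph{Step 3: the case $k=p$.} The sum in \eqref{eq:level} is empty, so $d_p(\bw_r)$ is nonincreasing. Each round $r<N$ with $d_p(\bw_{r+1})\in(\rho,2\rho]$ divides $d_p^2$ by at least $1+c\min\{1,K\rho^{p-2}\}$. So there are $O(1+1/(K\rho^{p-2}))$ such rounds.

Sum this over $\rho=2^iD\epsilon^{1/p}$, $i\ge0$, up to the radius of $\mathcal B$, where $D\ge1$. Since $K\epsilon^{(p-2)/p}=1/R$, the number of rounds $r<N$ with $d_p(\bw_{r+1})>D\epsilon^{1/p}$ is
\[
O\big(\log(2KR)+R/D^{p-2}\big).
\]
For a large constant $D$ this is less than $N$. So \eqref{eq:claim} holds with $C_p=D^2$.

\emph{Step 4: the inductive step.} Let $k<p$, and assume \eqref{eq:claim} for all larger indices. For $r\ge\tau_{k+1}$, the sum in \eqref{eq:level} is $O(\epsilon)$. If $b_{k,r+1}\ge T_k$, then $d_k(\bw_{r+1})^{k-2}\ge1/T_k$. Put $\theta_r=\min\{1,\lambda_r/T_k\}$. For some constant $E$ and all $\tau_{k+1}\le r<R$, it follows that
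\[
b_{k,r+1}\le T_k\qquad\text{or}\qquad(1+c\theta_r)\,b_{k,r+1}\le b_{k,r}+E\lambda_r .
\]
Let $s_r=\max\{\lambda_r,T_k\}$, so that $\lambda_r=\theta_rs_r$. We have $s_r/s_{r+1}\le1+c\theta_r/2$. Indeed, the ratio is $1$ if $\lambda_r\le T_k$. Otherwise $\theta_r=1$, and the ratio is at most $K^{2/R}\le1+c/2$.

Hence $a_r=b_{k,r}/s_r$ satisfies $a_{r+1}\le\max\{1,(1-c\theta_r/4)a_r+E\theta_r\}$. With $E'=\max\{1,4E/c\}$ and $(x)_+=\max\{x,0\}$, this gives
\begin{equation}\label{eq:barrier}
(a_{r+1}-E')_+\le(1-c\theta_r/4)(a_r-E')_+\qquad(\tau_{k+1}\le r<R).
\end{equation}
Since $s_r=T_k$ for $r\ge\tau_k$, it remains to bound $a_r$ by a constant at a single time in $[\tau_{k+1},\tau_k]$. At time $r=\tau_{k+1}$ we know that $b_{k,r}\le b_{k+1,r}\le C_{k+1}T_{k+1}$.

If $K>T_{k+1}$, then $\tau_{k+1}$ is the first time that $\lambda_r\le T_{k+1}$. So $\lambda_{\tau_{k+1}}\ge T_{k+1}/2$, and $a_{\tau_{k+1}}\le2C_{k+1}$.

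If $K\le T_{k+1}$, then $\tau_{k+1}=n_{k+1}$, and $a_{n_{k+1}}\le C_{k+1}X$ with $X=KR/T_k\le KR$. Over the next $N$ rounds, $\sum\theta_r=N\min\{1,K/T_k\}\ge\min\{R,X\}/(4p)$. By \eqref{eq:barrier},
\[
a_{n_k}\le E'+C_{k+1}X\exp\Big(-\frac{c\min\{R,X\}}{16p}\Big).
\]
If $X\le R$, this is bounded because $xe^{-cx/(16p)}$ is bounded for $x\ge0$. If $X>R$, it is bounded because $KRe^{-cR/(16p)}\le1$. This proves \eqref{eq:claim}.

\emph{Step 5: the lower bound.} Take $\bw_0=\rho e$, where $e$ is a unit vector in $V^{p-1}\cap(V^p)^\perp$ and $\rho=c_2(KR)^{-1/(p-2)}$. For a small constant $c_2$ we have $\bw_0\in\mathcal B$, and $F(\bw_0)=O(\rho^p)$ by \eqref{eq:Fflag}. Summing \eqref{eq:round} with $u=\bw_0$, and decreasing $c_2$ if necessary,
\[
\|\bw_R-\bw_0\|^2\le2KR\,F(\bw_0)\le\rho^2/4 .
\]
So $d_p(\bw_R)\ge\rho/2$, and $F(\bw_R)=\Omega(\rho^p)=\Omega(\epsilon)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:qsc}]
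Let $\lambda=K/H$, so that the hypothesis reads $(M+\kappa)L^2\lambda\epsilon\le1/200$. Let $V=w^\circ+\ker A$. We first show that for $x\in V$ and any $w$,
\begin{align}
F_m(w)&\ge(1-L\|w-x\|)F_m(x),\label{eq:floor}\\
\|w-x\|_{A_m}^2&\le\max\{4,2L\|w-x\|\}\,F_m(w).\label{eq:wall}
\end{align}
Since $A_m(x-w^\circ)=0$, \eqref{eq:affine} gives $\|\nabla F_m(x)\|\le LF_m(x)$, and \eqref{eq:floor} follows by convexity. For \eqref{eq:wall}, let $t=1/\max\{2,L\|w-x\|\}$ and $z=w-t(w-x)$. By convexity and \eqref{eq:affine},
\begin{align*}
F_m(w)&\ge F_m(z)+t\langle\nabla F_m(z),w-x\rangle\\
&\ge(1-tL\|w-x\|)F_m(z)+t(1-t)\|w-x\|_{A_m}^2\ \ge\ \tfrac t2\|w-x\|_{A_m}^2 .
\end{align*}

\emph{Stage 1.} Let $v_m=\frac1{R_1}\sum_{r<R_1}w^m_{r,K}$. Summing \eqref{eq:round} and applying Jensen's inequality,
\begin{equation}\label{eq:stage1}
\frac1M\sum_m\Big(F_m(v_m)+\frac{\|v_m-\hat w_1\|^2}{2\lambda}\Big)\le\epsilon .
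\end{equation}
In particular $L\|v_m-\hat w_1\|\le L\sqrt{2M\lambda\epsilon}\le1/4$. Write $\hat w_1=x+y$, where $x$ is the projection onto $V$, and let $Y=L\|y\|$. The vector $y$ lies in the range of $A$. By \eqref{eq:wall} and \eqref{eq:stage1},
\[
\mu\|y\|^2\le\frac1M\sum_m\|y\|_{A_m}^2\le\frac2M\sum_m\Big((4+2Y)F_m(v_m)+H\|v_m-\hat w_1\|^2\Big)\le(8+4Y)K\epsilon .
\]
Since $K/\mu=\kappa\lambda$, this gives $Y^2\le(8+4Y)/200$. Hence $Y\le1/4$ and $\|y\|^2\le9\kappa\lambda\epsilon$. Now $L\|v_m-x\|\le1/2$, so \eqref{eq:floor} and \eqref{eq:stage1} give $F(x)\le2\epsilon$.

\emph{Stage 2.} Here $\lambda_r=1/H$. Write the iterates as $z_r=x_r+y_r$, where $z_0=\hat w_1$ and $x_r$ is the projection onto $V$. Since $R_2\le8\kappa K$, \eqref{eq:round} with comparator $x$ gives
\[
L^2\|z_r-x\|^2\le L^2\big(9\kappa\lambda\epsilon+4R_2\epsilon/H\big)\le41\kappa L^2\lambda\epsilon\le1/4\qquad(r\le R_2).
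\]
So $L\|x_r-x\|$ and $L\|y_r\|$ are at most $1/2$. Then \eqref{eq:floor} gives $F(x_r)\le2F(x)\le4\epsilon$, and \eqref{eq:wall} gives $\mu\|y_r\|^2\le4F(z_r)$. Lemma \ref{lem:round} with comparator $x_r$ yields
\[
\|y_{r+1}\|^2\le\|y_r\|^2+\big(8\epsilon-F(z_{r+1})\big)/H .
\]
Let $\omega=1+\frac1{8\kappa}$. Bounding half of $F(z_{r+1})$ below by $\mu\|y_{r+1}\|^2/8$, we get
\[
\omega\|y_{r+1}\|^2\le\|y_r\|^2+\frac{16\epsilon-F(z_{r+1})}{2H}.
\]
Multiply by $\omega^r$ and sum over $r<R_2$. Since $\log\omega\ge1/(9\kappa)$, the total weight is $W=8\kappa(\omega^{R_2}-1)\ge8\kappa K$. By convexity,
\[
F(\hat w_2)\le16\epsilon+\frac{2H\|y\|^2}W\le16\epsilon+\frac{18\kappa K\epsilon}{8\kappa K}\le19\epsilon .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:softmax}]
The construction of the ray is standard; compare \citet{ji}. Multiplying out the sums over $c$ for all $Mn$ samples gives
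\[
F(w)=\frac1{Mn}\log\sum_{a\in\mathcal A}e^{\langle a,w\rangle}-\mathrm{const}
\]
for a finite multiset $\mathcal A$. Among the vectors $v$ with $\|v\|\le1$ and $\langle a,v\rangle\le0$ for all $a\in\mathcal A$, choose one with the most strict inequalities. The multiset $\mathcal A_0=\{a:\langle a,v\rangle=0\}$ is nonempty, since $F$ is bounded below.

Every nonzero $v'\in\operatorname{span}\mathcal A_0$ has $\langle a,v'\rangle>0$ for some $a\in\mathcal A_0$. Otherwise, for small $\delta>0$, a multiple of $v+\delta v'$ would have more strict inequalities. So $\sum_{a\in\mathcal A_0}e^{\langle a,w\rangle}$ is coercive on that span, and has a global minimizer $u_1$. Its minimum is a lower bound for the full sum, and the remaining terms decay exponentially along $u_1+tv$. Hence $F(u_1+tv)\le Ce^{-\gamma t}$ for some $\gamma>0$. Moving $u_1$ along the ray gives $u_0$.

Now apply Theorem \ref{thm:qsc} with $H=1$, $L=2$ and $u=u_0+\gamma^{-1}\log(KR_1)\,v$. Then $\epsilon\le\Gamma/(2KR_1)$, and the claim follows.
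\end{proof}

\section{Proofs for Section \ref{sec:examples}}
\begin{proof}[Proof of Proposition \ref{prop:examples}]
(a) Client 1 never crosses $0$, and client 2 does not move. So $\bw_{r+1}\ge\bw_r/2$.

(b) One of the two centers is at distance at least $\sqrt{1+\|w\|^2}$ from $w$. Also $\sqrt{1+x^2}-1\ge x^2/3$ for $|x|\le1$. So $F(w)\ge\frac12(\|w\|^2/3)^k$ on the unit ball. Convexity gives $\|\nabla F(w)\|\ge F(w)/\|w\|$, and the gradient bound follows.

Each client moves straight toward the center of its disc. It does not pass the boundary, because its gradient has norm at most $H$ times its distance to the disc. By symmetry $\bw_r=(x_r,0)$, with $x_r\ge x_{r+1}\ge x_r/\sqrt{1+x_r^2}$. Hence $x_R^{-2}\le R+1$, and
\[
F(\bw_R)=\Big(\sqrt{1+x_R^2}-1\Big)^k\ge(3R+3)^{-k}.
\]

(c) With $a=\eta/4$, GD updates $y$ to $-h(y)$, where $h(y)=a\tanh(y/2)-y$ is odd, and concave for $y\ge0$.

Suppose $a\ge10$. Then $h(1)\ge1$ and $h(a-2)\ge2-2ae^{2-a}\ge1$, so $h\ge1$ on $[1,a-2]$. Also $h\le a-2$ there: this is clear for $y\ge2$, and for $y\in[1,2]$ it follows from $\tanh1<0.8$. So $|y_t|\in[1,a-2]$ for all $t$, and the loss stays above a universal constant.

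Suppose $a<10$. Then $0\le x_t\le x_{t+1}\le x_t+20e^{-x_t}$. So $e^{x_{t+1}}\le e^{x_t}+e^{20}$, and $F\ge\frac14e^{-x_R}\ge c/R$.

Finally, Assumption \ref{ass} and (QSC) hold with $H=1/4$. As $F\to0$, we have $\|\nabla F_1\|=(1-o(1))F_1$ and $F_2=o(\|\nabla F_2\|)$. The two gradients are orthogonal, so $\|\nabla F\|^2\ge(1-o(1))F^2$. Corollary \ref{cor:rate} with $\alpha=c=1$ gives the bound for Local GD.
\end{proof}

\end{document}
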